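# ON THE FAILURE OF THE GAUSS-NEWTON METHOD WITH GAP REDUCTION FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra enlarge the Fischer-Burmeister system by rows which measure the complementarity gap. They prove global convergence of a Levenberg-Marquardt method for the resulting least squares problem, and they run this method with the Levenberg-Marquardt parameter equal to zero. We show that their theorem cannot be extended to that Gauss-Newton method, even for convex quadratic programs. For every weight in $(0,1)$ and every backtracking factor, we construct a linear complementarity problem in seven variables with a symmetric positive semidefinite matrix and a positive vector $q$. From an open set of starting points, and in exact arithmetic, the iterates are bounded and all Jacobians have full rank, yet no accumulation point is stationary and the gap stays almost constant. The gap rows cause the failure. Without them, least norm Gauss-Newton steps with the monotone Armijo rule drive the residual to zero on every strictly feasible monotone linear complementarity problem, from every starting point. With them, the same holds if $q$ avoids finitely many hyperplanes.

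**Keywords:** Linear complementarity problems, least squares reformulation, Gauss-Newton method, Armijo rule, global convergence, counterexample.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x):=Mx+q$. The linear complementarity problem asks for a vector $x$ with

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad\forall i=1,\dots,n.\tag{1}$$

It is *monotone* if $M$ is positive semidefinite, and *strictly feasible* if $\hat x>0$ and $F(\hat x)>0$ for some $\hat x$. The Fischer-Burmeister function [4]

$$\phi_{FB}(a,b):=\sqrt{a^2+b^2}-a-b$$

turns (1) into the square system $\Phi_{FB}(x)=0$ with components $\phi_{FB}(x_i,F_i(x))$. In order to reduce the gap $x^TF(x)$ more effectively, Kanzow and Petra [8] work with

$$\Phi(x):=\begin{pmatrix}\lambda\,\phi_{FB}(x_i,F_i(x)),& i=1,\dots,n\\ (1-\lambda)\,(x_i)_+(F_i(x))_+,& i=1,\dots,n\end{pmatrix},\qquad \Psi(x):=\frac12\|\Phi(x)\|^2,\tag{2}$$

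where $\lambda\in(0,1)$. We call the last $n$ components the *gap rows*. The value $\lambda=1$ switches them off.

The function $\Psi$ is continuously differentiable. For $\lambda\in(0,1)$ and a strictly feasible monotone problem, its level sets are compact and its stationary points solve (1), see [8, Theorem 2.7]. By [8, Theorem 3.2], the Levenberg-Marquardt method with the Armijo rule and the parameters $\mu_k=\|\nabla\Psi(x^k)\|$ has only stationary accumulation points. The computations in [8], however, use $\mu_k=0$, and this Gauss-Newton method solves more test problems than its counterpart with $\lambda=1$. One may therefore expect the convergence theorem to remain true for $\mu_k=0$, at least for the best behaved problems.

We show that it does not. Our results are as follows.

- For every $\lambda\in(0,1)$ and every backtracking factor, there is a problem (1) with $n=7$, a symmetric positive semidefinite $M$ and $q>0$ on which the Gauss-Newton method fails from an open set of starting points (Theorem 3.2). The failure persists under nonmonotone Armijo rules, and for small positive $\mu_k$ which decrease at a sufficiently fast geometric rate. This is our main result.
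- For $\lambda=1$, $\mu_k=0$, least norm directions and the monotone Armijo rule, the residual tends to zero on every strictly feasible monotone problem (1), from every starting point (Theorem 4.3). Thus adding the gap rows destroys a global convergence property of the underlying square method.
- For $\lambda\in(0,1)$, bounded $\mu_k$ and the monotone Armijo rule, failure on a strictly feasible monotone problem requires that $\sum_k\mu_k<\infty$ and that $q$ lie in one of finitely many hyperplanes (Theorem 4.4).

The problem in Theorem 3.2 has the unique solution $x^*=0$, which is nondegenerate and R-regular. So it satisfies the assumptions on the problem in both the global and the local theory of [8].

Newton-type methods with a line search are known to fail on general nonlinear problems, see Powell [11], Wächter and Biegler [13], Byrd, Marazzi and Nocedal [2], and Jarre and Toint [7]. The closest result is due to Mascarenhas [10], who gives a Gauss-Newton sequence which approaches a cycle of nonstationary points while the stepsizes tend to zero. We borrow the geometric picture of a cycle with contracting transversal coordinates from that work. There, a single sequence is prescribed and the residual functions are fitted to it by Whitney's extension theorem. Here the residual is dictated by (2), only the data of a convex quadratic program can be chosen, and the failure has to be stable under changes of the starting point.

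For problems with linear data, failures are known for other methods, such as long step affine scaling [9] and the undamped Newton-min method [1]. We know of no earlier example of this kind for the formulation (2). The standard globally convergent Fischer-Burmeister methods deal with singular Jacobians by perturbing the Newton matrix [5] or by taking gradient steps [3]. Theorem 4.3, which we need for the comparison, uses neither device.

Section 2 studies a four-dimensional model iteration and shows that its parameters can be chosen so as to produce an attracting cycle. Section 3 states the algorithm and builds a complementarity problem on which the rescaled iterates follow this model. Section 4 contains the two convergence results, and Section 5 some final remarks.

Our notation is as follows. We write $a_+:=\max\{0,a\}$, $\mathbf 1:=(1,1,1)^T$ and $\|p\|_G^2:=p^TGp$. Inequalities between vectors hold componentwise. For $p\in\mathbb R^3$ we put $\bar p:=(p_1,p_2)^T$. The set $\partial_C\Phi(x)$ consists of the matrices whose $i$th row is a Clarke generalized gradient of $\Phi_i$ at $x$. Each $H\in\partial_C\Phi(x)$ satisfies $\nabla\Psi(x)=H^T\Phi(x)$, see [8, Theorem 2.7].

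## 2 Properties of a Model Iteration

The states of the model are the points $z=(\theta,y)\in\mathbb R\times\mathbb R^3$ of the open set

$$\Omega:=\{(\theta,y)\mid y_1>0,\ y_2\ne0\}.$$

We put $\chi:=1$ if $y_2>0$ and $\chi:=0$ if $y_2<0$. The model depends on numbers $A,\theta_R\in\mathbb R$ and $\eta>0$, a vector $u\in\mathbb R^2$ and a symmetric positive definite matrix $G\in\mathbb R^{2\times2}$. For $z\in\Omega$ and $\varepsilon>0$, consider the following quadratic function of $(\delta,p)\in\mathbb R\times\mathbb R^3$:

$$\begin{aligned}Q_\varepsilon(\delta,p):={}&\varepsilon^{-2}(\theta p_1+y_1\delta)^2+\chi\big((\theta-A)p_2+y_2\delta\big)^2+\varepsilon^2\big((\theta_R-\theta)p_3-y_3\delta\big)^2\\&+\|\bar p-u\|_G^2+\varepsilon^2\eta\,(p_3-1)^2.\end{aligned}\tag{3}$$

The three terms in the first line will later be linearized gap rows. The Hessian of $Q_\varepsilon$ is positive definite, so there is a unique minimizer $V_\varepsilon(z)$. We first compute its limit.

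**Lemma 2.1** *As $\varepsilon\downarrow0$, the mapping $V_\varepsilon$ converges uniformly on compact subsets of $\Omega$ to the smooth mapping $V_0(z)=(\delta,p)$ determined by*

$$G(\bar p-u)+\chi\,hh^T\bar p=0,\qquad\delta=-\frac{\theta p_1}{y_1},\qquad p_3=\frac{\eta+(\theta_R-\theta)y_3\delta}{\eta+(\theta_R-\theta)^2},\tag{4}$$

*where $h:=(\theta y_2/y_1,\ A-\theta)^T$.*

**Proof.** Minimizing (3) over $p_3$ gives the last formula in (4), for every $\varepsilon$. The two terms containing $p_3$ then become $\varepsilon^2$ times a quadratic function of $\delta$. Now substitute $\delta=(\varepsilon\xi-\theta p_1)/y_1$. We obtain a quadratic function of $(\xi,\bar p)$ whose coefficients are continuous in $(z,\varepsilon)\in\Omega\times[0,\infty)$. At $\varepsilon=0$ it equals

$$\xi^2+\chi(h^T\bar p)^2+\|\bar p-u\|_G^2.$$

Its Hessian is positive definite there, so the minimizer is continuous in $(z,\varepsilon)$ up to $\varepsilon=0$. This gives (4). □

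Fix $\beta\in(0,1)$. For $r\in(0,1)$ we define

$$\varrho:=\frac{r(3-2r)}{2-r},\quad e:=(1-\beta)(1-r),\quad\theta_L:=1-e,\quad\theta_R:=2-r+e,\quad\eta:=\beta(1-r)e,\tag{5}$$

as well as

$$S(z):=z+V_0(z),\qquad D(\theta,y):=(\theta,y/\varrho),\qquad T:=S\circ D\circ S.$$

The mapping $T$ consists of two steps with a rescaling in between. The next result is the core of the construction. It chooses the parameters so that $T$ has a fixed point at which all eigenvalues of its Jacobian vanish.

**Lemma 2.2** *There exist $r,A\in(0,1)$, $\tau>0$, $u\in\mathbb R^2$ and a symmetric positive definite $G$ such that the following statements hold:*

*(a) $\varrho=\beta^j$ for an integer $j\ge1$.*

*(b) The point $z^*:=(1,1,1,\beta)$ is a fixed point of $T$, and*
$$z^{**}:=DS(z^*)=(2-r,\ r/\varrho,\ -\tau/\varrho,\ y_3^{**})\quad\text{with }y_3^{**}>0.$$

*(c) The matrix $T'(z^*)$ is nilpotent.*

**Proof.** We first define a family of parameters which satisfy (b). Let $r>0$ be small and let $(\alpha,\tau,\gamma)$ be close to

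$$(\alpha_0,\tau_0,\gamma_0):=\Big(\frac35,\frac7{15},\frac3{25}\Big).$$

Put $A:=1-\alpha$, so that $h=(1,-\alpha)^T$ at $z^*$. With this $h$, define

$$p^*:=\begin{pmatrix}r-1\\-1-\tau\end{pmatrix},\qquad u:=\frac1\varrho\begin{pmatrix}\varrho-r\\\varrho+\tau\end{pmatrix},\qquad m:=h^Tp^*,\qquad g:=\varrho(u-p^*),$$

$$\ell:=\begin{pmatrix}1\\-g_1/g_2\end{pmatrix},\qquad G:=\frac{\varrho m}{h^Tg}\,hh^T+\gamma\,\ell\ell^T.$$

All of these quantities except $u$ extend smoothly to a neighbourhood of $r=0$. At $r=0$ we have $g=(0,\tau)^T$ and $\ell=(1,0)^T$. At $(r,\alpha,\tau,\gamma)=(0,\alpha_0,\tau_0,\gamma_0)$ we also have $m=-3/25$ and $h^Tg=-7/25$. Hence $G$ is positive definite for the parameters under consideration.

Since $\ell^Tg=0$, we have $G(u-p^*)=mh$. By (4), the step at $z^*$ therefore has $\bar p=p^*$, $\delta=1-r$ and $p_3>0$. This gives the stated form of $z^{**}$. At $z^{**}$ we have $\chi=0$. Using

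$$\varrho-r=\frac{r(1-r)}{2-r},\qquad\eta+e^2=(1-r)e,$$

we find that the step at $z^{**}$ is

$$\bar p=u,\qquad\delta=-(1-r),\qquad p_3=\beta-y_3.\tag{6}$$

Thus $S(z^{**})=z^*$, which proves (b).

We next compute the characteristic polynomial of $T'(z^*)$. The first three components of $T$ do not depend on $y_3$, and (6) is valid for every value of $y_3$. So the last column of $T'(z^*)$ is zero, and it suffices to consider the leading $3\times3$ block $J$. Near $z^*$, the first three components of $T$ are

$$\theta'=\theta\Big(1-\frac{p_1}{y_1}\Big)\Big(1-\frac{\varrho-r}{y_1+p_1}\Big),\qquad y_i'=\frac{y_i+p_i}{\varrho}+u_i\quad(i=1,2),$$

where $\bar p$ solves the first equation in (4) with $\chi=1$. Let a dot denote a first order variation at $z^*$. Differentiating that equation gives

$$\begin{pmatrix}\dot p_1\\\dot p_2\end{pmatrix}=K\begin{pmatrix}\dot\theta-\dot y_1+\dot y_2\\-\dot\theta\end{pmatrix},\qquad K:=-(G+hh^T)^{-1}\big(mI+h(p^*)^T\big).$$

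Furthermore, $\varrho\dot y_i'=\dot y_i+\dot p_i$ for $i=1,2$, and

$$\dot\theta'=\dot\theta-\frac{\dot p_1+(1-r)\dot y_1}{2-r}+\frac{1-r}{r}(\dot y_1+\dot p_1)=\dot\theta+n_0\dot y_1+n_1\dot y_1',$$

where

$$n_0:=\frac r{2-r},\qquad n_1:=\frac{(3-2r)(2-4r+r^2)}{(2-r)^2}.$$

Writing $w:=\varrho\zeta-1$, we obtain

$$\begin{aligned}\varrho^2\det(\zeta I-J)&=\det\begin{pmatrix}\zeta-1&-n_0-n_1\zeta&0\\K_{12}-K_{11}&w+K_{11}&-K_{11}\\K_{22}-K_{21}&K_{21}&w-K_{21}\end{pmatrix}\\&=(\zeta-1)w(w+X)+(n_0+n_1\zeta)(Z-Yw)\end{aligned}$$

with

$$X:=K_{11}-K_{21},\qquad Y:=K_{11}-K_{12},\qquad Z:=\det K.$$

This cubic has the leading coefficient $\varrho^2$. Hence it equals $\varrho^2\zeta^3$ if the two polynomials agree at $\zeta=1/\varrho$, $\zeta=1$ and $\zeta=0$, that is, if

$$(\varrho n_0+n_1)Z=1,\qquad(n_0+n_1)\big(Z+(1-\varrho)Y\big)=\varrho^2,\qquad X-1+n_0(Z+Y)=0.\tag{7}$$

For $r$ near zero, (7) determines $(X,Y,Z)$ as a smooth function of $r$, with value $(1,-\frac23,\frac23)$ at $r=0$.

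It remains to attain these values by a choice of $(\alpha,\tau,\gamma)$. At $r=0$ we have $m=\alpha(1+\tau)-1$ and $\det(G+hh^T)=\gamma\alpha^2\ne0$. So $K$ is smooth across $r=0$, where

$$K=-\frac1{\gamma\alpha^2}\begin{pmatrix}\alpha^2&\alpha\\\alpha&1+\gamma\end{pmatrix}\begin{pmatrix}m-1&-(1+m)/\alpha\\\alpha&1+2m\end{pmatrix}.$$

Consequently, at $r=0$,

$$Y=\frac{m(1-\alpha)}{\gamma\alpha},\qquad X=Y+\frac1\alpha,\qquad Z=\frac{2m^2}{\gamma\alpha^2}.$$

At $(\alpha_0,\tau_0,\gamma_0)$ this gives exactly $(X,Y,Z)=(1,-\frac23,\frac23)$. Moreover, the mapping $(\alpha,\tau,\gamma)\mapsto(X,Y,Z)$ has the smooth local inverse

$$\alpha=\frac1{X-Y},\qquad m=\frac{\alpha(1-\alpha)Z}{2Y},\qquad\gamma=\frac{2m^2}{\alpha^2Z},\qquad\tau=\frac{1+m}\alpha-1,$$

so its Jacobian is nonsingular. By the implicit function theorem, (7) has a solution $(\alpha,\tau,\gamma)$ for every sufficiently small $r>0$, and this solution tends to $(\alpha_0,\tau_0,\gamma_0)$ as $r\downarrow0$. Thus (b) and (c) hold for all small $r>0$.

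Finally, $\varrho$ is a continuous positive function of $r$ which tends to zero with $r$. We can therefore choose $r$ so that (a) holds as well. □

From now on the parameters are those of Lemma 2.2. We close this section by showing that the cycle traps all nearby trajectories, even if the steps are inexact. Put $c_0:=\frac12e(1/\beta-1)>0$.

**Lemma 2.3** *There are compact neighbourhoods $\mathcal N_0$ of $z^*$ and $\mathcal N_1$ of $z^{**}$, and a constant $\kappa>0$, with the following properties:*

*(a) On $\mathcal N:=\mathcal N_0\cup\mathcal N_1$ we have $\max\{A,\theta_L\}<\theta<\theta_R$, $y_1>0$, $y_2\ne0$ and $y_3>0$.*

*(b) If $z\in\mathcal N_0$ and $V=(\delta,p)$ satisfies $\|V-V_0(z)\|\le\kappa$, then $D(z+V)\in\mathcal N_1$ and $\theta+\delta/\beta\ge\theta_R+c_0$.*

*(c) If $z\in\mathcal N_1$ and $V=(\delta,p)$ satisfies $\|V-V_0(z)\|\le\kappa$, then $z+V\in\mathcal N_0$ and $\theta+\delta/\beta\le\theta_L-c_0$.*

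**Proof.** The conditions in (a) hold at $z^*$ and $z^{**}$. For $V=V_0(z)$, the number $\theta+\delta/\beta$ equals $\theta_R+2c_0$ at $z^*$ and $\theta_L-2c_0$ at $z^{**}$. Hence all stated inequalities hold if the neighbourhoods and $\kappa$ are small enough.

Since $T'(z^*)$ is nilpotent, it has operator norm less than $\frac12$ with respect to some norm on $\mathbb R^4$. Let $\mathcal N_0$ be a small closed ball around $z^*$ in this norm. Then $T(\mathcal N_0)\subseteq\operatorname{int}\mathcal N_0$. Let $\mathcal N_1$ be a compact neighbourhood of $DS(\mathcal N_0)$ which is so small that $S(\mathcal N_1)\subseteq\operatorname{int}\mathcal N_0$. Both sets can be made arbitrarily small. By compactness, the inclusions in (b) and (c) hold for small $\kappa>0$. □

## 3 Algorithm and Nonconvergence

The following method contains Algorithm 3.1 of [8] and the variant implemented there, with the termination tolerances set to zero and no iteration limit.

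**Algorithm 3.1** (Gauss-Newton and Levenberg-Marquardt Method)

(S.0) Choose $\beta\in(0,1)$, $\sigma\in(0,\frac12)$ and $x^0\in\mathbb R^n$, and put $k:=0$.

(S.1) If $\nabla\Psi(x^k)=0$: STOP.

(S.2) Select $H_k\in\partial_C\Phi(x^k)$ and $\mu_k\ge0$. Let $d^k$ be the least norm solution of
$$(H_k^TH_k+\mu_kI)d=-\nabla\Psi(x^k).\tag{8}$$

(S.3) Select a reference value $W_k\in[\Psi(x^k),\Psi(x^0)]$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\Psi(x^k+td^k)\le W_k+\sigma t\,\nabla\Psi(x^k)^Td^k.\tag{9}$$
Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

The solutions of (8) are the minimizers of $\|\Phi(x^k)+H_kd\|^2+\mu_k\|d\|^2$. They are descent directions, so the algorithm is well defined. The choice $W_k=\Psi(x^k)$ is the *monotone Armijo rule*. The nonmonotone rule of Grippo, Lampariello and Lucidi [6] is covered for every memory length.

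We can now state the main result.

**Theorem 3.2** *Let $\lambda\in(0,1)$ and $\beta\in(0,1)$. There exist a symmetric positive semidefinite matrix $M\in\mathbb R^{7\times7}$, a vector $q>0$, and constants $\varrho\in(0,1)$ and $\Gamma>0$ with the following property.*

*For every $\Delta>0$ there are a nonempty open set $\mathcal U\subseteq\mathbb R^7$ and a constant $c>0$ such that, for all $x^0\in\mathcal U$, all $\sigma\in(0,\frac12)$, all admissible reference values and all parameters*

$$0\le\mu_k\le c\varrho^k,$$

*Algorithm 3.1 generates an infinite sequence for which the following statements hold:*

*(a) For every $k$ we have $x^k>0$, the mapping $\Phi$ is smooth near $x^k$, and $H_k=\Phi'(x^k)$ has full column rank.*

*(b) The sequence $\{x^k\}$ is bounded, $\inf_k\|\nabla\Psi(x^k)\|>0$ and $\inf_k\|x^{k+1}-x^k\|>0$. In particular, no accumulation point is stationary for $\Psi$ or solves (1).*

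*(c) $|(x^k)^TF(x^k)-\Gamma|\le\Delta$ for every $k$.*

Since $q>0$, this problem is strictly feasible. Every solution satisfies $x\ge0$ and $x^TMx+q^Tx=0$, so $x^*=0$ is the only one. It is nondegenerate, and it is R-regular because $F(x^*)>0$.

### 3.1 Construction of the Problem

The first four pairs $(x_i,F_i(x))$ will stay close to the positive $x_i$-axis. Three of them supply the gap terms in (3). The fourth makes it possible to take $M$ positive semidefinite. The third and the fourth also serve as barriers for the line search. The last three pairs will stay close to a point $(4R,3R)$ and supply the second line of (3).

We choose constants $\varepsilon$, $R$ and $L$, in this order, and then define $M$ and $q$.

*Choice of $\varepsilon$.* Define

$$B:=\begin{pmatrix}1/\varepsilon&0&0\\0&1&0\\0&0&\varepsilon\\-1/\varepsilon&-1&\varepsilon\end{pmatrix},\qquad a(\theta):=\begin{pmatrix}\theta\\\theta-A\\\theta_R-\theta\\\theta-\theta_L\end{pmatrix},\qquad v:=a'(\theta)=\begin{pmatrix}1\\1\\-1\\1\end{pmatrix}.$$

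The kernel of $B^T$ is spanned by $v$, and $a(\theta)>0$ on $\mathcal N$. By Lemmas 2.1 and 2.3, we can fix $\varepsilon>0$ so that, for all $z=(\theta,y)\in\mathcal N$,

$$\|V_\varepsilon(z)-V_0(z)\|\le\kappa/3,\qquad(By)_1>0,\quad(By)_2\ne0,\quad(By)_3>0,\quad(By)_4<0.\tag{10}$$

*Choice of $R$.* Linearize the two rows of (2) which belong to a pair at $(4R,3R)$, and let $(\xi,f)$ be the increment of this pair. The sum of the squares of the two linearized rows is

$$\Theta(\xi,f):=\frac{\lambda^2}{25}(10R+\xi+2f)^2+(1-\lambda)^2R^2(12R+3\xi+4f)^2.$$

Three times the first bracket minus the second one equals $2(f+9R)$. Therefore

$$\min_\xi\Theta(\xi,f)=\omega(f+9R)^2,\qquad\omega:=4\Big(\frac{225}{\lambda^2}+\frac1{(1-\lambda)^2R^2}\Big)^{-1}\in(0,1).\tag{11}$$

Put $\hat G:=\operatorname{diag}(G,\varepsilon^2\eta)$ and $\hat u:=(u_1,u_2,1)^T$. Multiplying $\hat G^{1/2}$ from the left by a suitable orthogonal matrix, we obtain a matrix $C_0$ and a number $c_1>0$ with

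$$C_0^TC_0=\hat G,\qquad C_0\hat u=-c_1\mathbf 1.$$

Neither depends on $R$. Let

$$C:=\frac{1-\lambda}{\sqrt\omega}\,C_0,\qquad\nu:=\frac{9R\sqrt\omega}{(1-\lambda)c_1}.$$

Then $\nu C\hat u=-9R\mathbf 1$, and so

$$\omega\|\nu Cp+9R\mathbf 1\|^2=\nu^2(1-\lambda)^2\|p-\hat u\|_{\hat G}^2\qquad\forall p\in\mathbb R^3.\tag{12}$$

The vector

$$b:=B^Ta(\theta)+4R\,C^T\mathbf 1\in\mathbb R^3$$

does not depend on $\theta$. Since $C_0^T\mathbf 1=-\hat G\hat u/c_1$ and $\omega<1$, we have

$$b_3\le(B^Ta(1))_3-4R(1-\lambda)\varepsilon^2\eta/c_1.$$

We fix $R>0$ so large that $b_3<0$.

*Choice of $L$.* Let $V_{\varepsilon,L}(z)$ be the minimizer of

$$Q_{\varepsilon,L}(\delta,p):=Q_\varepsilon(\delta,p)+\frac{\lambda^2}{(1-\lambda)^2L^2}\|Bp\|^2,$$

and put $\bar\Psi:=6\lambda^2R^2+216(1-\lambda)^2R^4$. We fix $L>0$ so large that

$$\|V_{\varepsilon,L}-V_\varepsilon\|\le\kappa/3\ \text{ on }\mathcal N,\qquad\tfrac18\lambda^2L^2c_0^2>\bar\Psi+1.\tag{13}$$

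*Definition of $M$ and $q$.* Let

$$E:=\begin{pmatrix}B/L\\C\end{pmatrix}\in\mathbb R^{7\times3},\qquad\bar x(\theta):=\begin{pmatrix}La(\theta)\\4R\mathbf 1\end{pmatrix},\qquad\bar F:=\begin{pmatrix}0\\3R\mathbf 1\end{pmatrix},\qquad\bar v:=\begin{pmatrix}Lv\\0\end{pmatrix}.$$

Then $E^T\bar x(\theta)=b$ and $E^T\bar v=0$. For small $\iota>0$, the vector $\tilde y:=(\iota^2,\iota^2,\iota)^T$ satisfies

$$B\tilde y>0,\qquad C\tilde y+3R\mathbf 1>0,\qquad b^T\tilde y<0.$$

Fix such a vector. The matrix

$$\Lambda:=I-\frac{bb^T}{b^Tb}-\frac{\tilde y\tilde y^T}{b^T\tilde y}$$

is symmetric positive definite, and $\Lambda b=-\tilde y$. We define

$$M:=E\Lambda E^T,\qquad q:=E\tilde y+\bar F.$$

Thus $M$ is symmetric positive semidefinite and $q>0$. The next result provides convenient coordinates.

**Lemma 3.3** *There is a linear mapping $P:\mathbb R^3\times\mathbb R^3\to\mathbb R^7$ such that $(\theta,y,s)\mapsto\bar x(\theta)+P(y,s)$ is an affine bijection of $\mathbb R^7$ and*

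$$F\big(\bar x(\theta)+P(y,s)\big)=\bar F+\nu Ey.$$

*The first component of $P(y,s)$ is zero, and its last three components form the vector $s$.*

**Proof.** Consider the affine mapping

$$x\mapsto\Big(x_1/L,\ \ \nu^{-1}\Lambda(E^Tx-b),\ \ (x_5,x_6,x_7)^T-4R\mathbf 1\Big).$$

Let $d$ be in the kernel of its linear part. Then $d_5=d_6=d_7=0$ and $E^Td=0$, so $d$ is a multiple of $\bar v$. Since also $d_1=0$, we get $d=0$. Hence the mapping is bijective. It sends $\bar x(\theta)$ to $(\theta,0,0)$, so its inverse has the stated form. The formula for $F$ follows from $F(x)=\bar F+E\Lambda(E^Tx-b)$. □

### 3.2 Behaviour of the Iterates

We consider points and directions of the form

$$x=x(t,z,s):=\bar x(\theta)+P(ty,s),\qquad d=\frac\delta t\,\bar v+P(p,\xi),\tag{14}$$

where $t>0$ and $z=(\theta,y)$. For given $t$, every $d\in\mathbb R^7$ has exactly one such representation. By Lemma 3.3,

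$$F(x)=\bar F+t\nu Ey,\qquad Md=\nu Ep,\qquad x+td=x\big(t,\ z+(\delta,p),\ s+t\xi\big).\tag{15}$$

For $\vartheta>0$, we call $(t,z,s,\mu)$ *$\vartheta$-small* if

$$0<t\le\vartheta,\qquad z\in\mathcal N,\qquad\|s\|\le\vartheta,\qquad0\le\mu\le\vartheta t^2.$$

All limits and $O$-terms in the next two proofs refer to $\vartheta\downarrow0$ and are uniform over $\vartheta$-small tuples. We first show that the search direction follows the model.

**Lemma 3.4** *There are $\vartheta,\Xi>0$ such that the following holds for every $\vartheta$-small tuple and $x=x(t,z,s)$. We have $x>0$, the mapping $\Phi$ is smooth near $x$, and $H:=\Phi'(x)$ has full column rank. The solution $d$ of $(H^TH+\mu I)d=-\nabla\Psi(x)$, written as in (14), satisfies*

$$\|(\delta,p)-V_0(z)\|\le\kappa,\qquad\|\xi\|\le\Xi.$$

**Proof.** We have $x-\bar x(\theta)\to0$, and the components of $\bar x(\theta)$ have a positive lower bound on $\mathcal N$. For small $\vartheta$, no component of $F(x)$ vanishes, by (10) and (15). Hence $x>0$ and $\Phi$ is smooth near $x$.

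We regard the components of $\Phi(x)+Hd$ as affine functions of $(\delta,p,\xi)$ and compute the limits of their coefficients.

Let $i\le4$. Then

$$x_i\to La_i(\theta),\qquad F_i(x)=\frac{t\nu}L(By)_i,\qquad d_i=\frac{Lv_i\delta}t+P_i(p,\xi),\qquad(Md)_i=\frac\nu L(Bp)_i.$$

At $(x_i,F_i(x))$ we have $\phi_{FB}=O(t)$, $\partial_a\phi_{FB}=O(t^2)$ and $\partial_b\phi_{FB}=-1+O(t)$. So the linearized Fischer-Burmeister row tends to $-\lambda\nu(Bp)_i/L$. The linearized gap row is zero if $(By)_i<0$. If $(By)_i>0$, it is

$$(1-\lambda)\big(x_iF_i(x)+F_i(x)d_i+x_i(Md)_i\big)\ \to\ \nu(1-\lambda)\big(a_i(\theta)(Bp)_i+v_i(By)_i\,\delta\big).$$

By (10), the squares of the limiting gap rows add up to $\nu^2(1-\lambda)^2$ times the first line of (3).

For $i=4+j$ with $j\in\{1,2,3\}$, the pair $(x_i,F_i(x))$ tends to $(4R,3R)$. In the limit, its two rows contribute $\Theta(\xi_j,\nu(Cp)_j)$. Finally, the coefficients of $\mu\|d\|^2$ are $O(\mu/t^2)$ and tend to zero.

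Hence the coefficients of the quadratic function $\|\Phi(x)+Hd\|^2+\mu\|d\|^2$ converge uniformly. The limit is strictly convex in $\xi$. By (11) and (12), minimizing it over $\xi$ gives

$$\nu^2(1-\lambda)^2Q_{\varepsilon,L}(\delta,p).$$

So the Hessian of the limit is positive definite, uniformly on the compact set $\mathcal N$. Taking $\mu=0$ shows that $H$ has full column rank for small $\vartheta$. Moreover, the minimizers converge uniformly. Thus $\xi$ is bounded and $(\delta,p)-V_{\varepsilon,L}(z)\to0$. The assertion follows from (10) and (13). □

We next show that the line search accepts the stepsize $t$ and rejects all longer trial steps.

**Lemma 3.5** *After decreasing $\vartheta$ if necessary, there is a constant $c_2>0$ such that $x$ and $d$ from Lemma 3.4 have the following properties:*

*(a) $\Psi(x)<\bar\Psi+1$ and $\|\nabla\Psi(x)\|\ge c_2$.*

*(b) $\Psi(x+t'd)>\bar\Psi+1$ for every $t'\ge t/\beta$.*

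*(c) $\Psi(x+td)\le\Psi(x)+\frac12t\,\nabla\Psi(x)^Td$.*

**Proof.** (a) At $\bar x(\theta)$ with $z\in\mathcal N$, the rows of the first four pairs vanish, and $\Psi(\bar x(\theta))=\bar\Psi$. A move in the direction $P(0,(1,0,0)^T)$ increases $x_5$ at unit speed and leaves $x_6$, $x_7$ and $F$ unchanged. The derivative of $\Psi$ at $\bar x(\theta)$ in this direction is therefore

$$\tfrac25\lambda^2R+36(1-\lambda)^2R^3>0.$$

Statement (a) now follows from the continuity of $\Psi$ and $\nabla\Psi$.

(b) We have $x+(t/\beta)d-\bar x(\theta+\delta/\beta)\to0$. Let $i=3$ if $z\in\mathcal N_0$, and $i=4$ if $z\in\mathcal N_1$. Lemmas 2.3 and 3.4 give $a_i(\theta+\delta/\beta)\le-c_0$. For small $\vartheta$ we thus have

$$x_i+t'd_i\le-Lc_0/2$$

at $t'=t/\beta$. Since $x_i>0$, this inequality holds for all $t'\ge t/\beta$. Now $\phi_{FB}(a,b)\ge-a$, and therefore $\Psi(x+t'd)\ge\frac18\lambda^2L^2c_0^2$. It remains to apply (13).

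(c) Write $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ contains the rows of the first four pairs. At both $x$ and $x+td$, the first four components are positive and bounded, by (15) and Lemma 2.3, and the corresponding values of $F$ are $O(t)$. These rows of $\Phi$ are thus $O(t)$, and $\Psi_1=O(t^2)$ at both points.

The equation for $d$ gives $\|Hd\|^2+\mu\|d\|^2=-\Phi(x)^THd$. Hence $\|Hd\|\le\|\Phi(x)\|$, and so $\nabla\Psi_1(x)^Td=O(t)$.

The function $\Psi_2$ depends smoothly on the last three pairs. They are close to $(4R,3R)$ and move with the bounded velocities $(\xi_j,\nu(Cp)_j)$. Taylor's formula for $\Psi_2$, together with the estimates for $\Psi_1$, yields

$$\Psi(x+td)=\Psi(x)+t\,\nabla\Psi(x)^Td+O(t^2).$$

On the other hand, $H$ is bounded, and by (a) the number

$$-\nabla\Psi(x)^Td\ \ge\ \frac{\|\nabla\Psi(x)\|^2}{\|H\|^2+\mu}$$

has a positive lower bound. This proves (c) for small $\vartheta$. □

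**Proof of Theorem 3.2.** Take $M$ and $q$ from Subsection 3.1, $\varrho$ from Lemma 2.2, and $\Gamma:=\bar x(\theta)^T\bar F=36R^2$. Given $\Delta>0$, decrease $\vartheta$ so that $|x^TF(x)-\Gamma|\le\Delta$ for all $\vartheta$-small tuples. Choose a power $\bar t$ of $\beta$ with

$$\bar t\,\Big(1+\frac{2\Xi}{1-\varrho}\Big)\le\vartheta,$$

and put

$$\bar t_k:=\bar t\,\varrho^{\lceil k/2\rceil},\qquad c:=\varrho\,\bar t^{\,3},\qquad\mathcal U:=\{x(\bar t,z,s)\mid z\in\operatorname{int}\mathcal N_0,\ \|s\|<\bar t\}.$$

By Lemma 3.3, the set $\mathcal U$ is nonempty and open. Every $\bar t_k$ is a power of $\beta$, and $\sum_k\bar t_k\le2\bar t/(1-\varrho)$. Moreover, $\mu_k\le c\varrho^k$ implies $\mu_k\le\vartheta\,\bar t_k^{\,2}$.

We prove by induction that

$$x^k=x(\bar t_k,z^k,s^k),\qquad z^k\in\mathcal N_{k\bmod2},\qquad\|s^k\|\le\bar t+\Xi\sum_{j<k}\bar t_j.\tag{16}$$

This holds for $k=0$. Suppose that it holds for some $k$. Then $(\bar t_k,z^k,s^k,\mu_k)$ is $\vartheta$-small. By Lemma 3.5 (a), the algorithm does not stop, and $W_k\le\Psi(x^0)<\bar\Psi+1$. By part (b), every trial stepsize larger than $\bar t_k$ violates (9). By part (c), the stepsize $\bar t_k$ satisfies (9). Hence $t_k=\bar t_k$.

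Write $d^k$ as in (14), with coordinates $V^k=(\delta^k,p^k)$ and $\xi^k$. By (15),

$$x^{k+1}=x(\bar t_k,\ z^k+V^k,\ s^k+\bar t_k\xi^k).$$

If $k$ is even, then $\bar t_{k+1}=\varrho\bar t_k$, and we put $z^{k+1}:=D(z^k+V^k)$. If $k$ is odd, then $\bar t_{k+1}=\bar t_k$, and we put $z^{k+1}:=z^k+V^k$. In both cases, Lemmas 2.3 and 3.4 give (16) for $k+1$.

Statements (a) and (c), the boundedness of $\{x^k\}$ and the lower bound on the gradients follow from (16), Lemmas 3.4 and 3.5 and the choice of $\vartheta$. Finally, Lemma 2.3 implies $|\delta^k|\ge\beta c_0$, so that

$$|x_1^{k+1}-x_1^k|=L|\delta^k|\ge L\beta c_0\qquad\forall k.\qquad\square$$

## 4 Comparison with Convergent Cases

In this section, $M\in\mathbb R^{n\times n}$ is an arbitrary positive semidefinite matrix, not necessarily symmetric.

### 4.1 The Method without Gap Rows

Call diagonal matrices $D_a=\operatorname{diag}\{a_i\}$ and $D_b=\operatorname{diag}\{b_i\}$ *admissible at $x$* if

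$$-(a_i,b_i)\in\partial\phi_{FB}(x_i,F_i(x))\qquad\forall i=1,\dots,n.$$

Every element of $\partial_C\Phi_{FB}(x)$ has the form $-(D_a+D_bM)$ with an admissible pair. Admissible pairs are uniformly bounded, and admissibility is preserved under limits of $(x,D_a,D_b)$. The explicit form of $\partial\phi_{FB}$, see [8, Lemma 2.2], gives

$$a_i,b_i\ge0,\qquad a_i+b_i>0,\qquad a_i=0\Rightarrow F_i(x)=0,\qquad b_i=0\Rightarrow x_i=0,\tag{17}$$

and

$$\Phi_{FB}(x)=-D_ax-D_bF(x).\tag{18}$$

We begin with a description of the singular Jacobians.

**Lemma 4.1** *Let $D_a,D_b$ be admissible at $x$, and let $(D_a+D_bM)v=0$. Then*

$$M^Tv=-Mv,\qquad D_av=D_bMv=0,\qquad q^Tv=0.$$

**Proof.** From $a_iv_i+b_i(Mv)_i=0$ and (17) we get $v_i(Mv)_i\le0$. Since $v^TMv\ge0$, all these products vanish, and $(M+M^T)v=0$. For each $i$, one of the terms $a_iv_i$ and $b_i(Mv)_i$ is therefore zero, and hence both are. By (17), this implies $v_iF_i(x)=(Mv)_ix_i=0$. Thus $q^Tv=v^TF(x)+(Mv)^Tx=0$. □

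In the example of Section 3, the search directions are unbounded. This cannot happen without the gap rows. The following result is in the spirit of the uniform bounds for scaled pseudoinverses in [12].

**Lemma 4.2** *For every $x$ and every admissible pair, the Newton equation*

$$(D_a+D_bM)d=\Phi_{FB}(x)\tag{19}$$

*is solvable. Its least norm solutions are uniformly bounded as $x$ ranges over a bounded set.*

**Proof.** Let $(D_a+M^TD_b)w=0$. Then

$$0\le(D_bw)^TM^T(D_bw)=-\sum_ia_ib_iw_i^2.$$

So $w_i\ne0$ implies $a_ib_i=0$, and then the $i$th component of $\Phi_{FB}(x)$ vanishes by (17) and (18). Hence $w^T\Phi_{FB}(x)=0$, which proves solvability.

Suppose that the second assertion is false. Then there are convergent sequences $\{x^k\}$, $\{D_a^k\}$, $\{D_b^k\}$ whose least norm solutions satisfy $\|d^k\|\to\infty$ and $d^k/\|d^k\|\to v$. Lemma 4.1 applies to $v$ and the limiting pair. Consequently,

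$$\sum_iv_iF_i(y)+\sum_i(Mv)_iy_i=q^Tv=0\qquad\forall y\in\mathbb R^n.\tag{20}$$

Take $y:=x^k+d^k$ with $k$ large. By (18) and (19), we have $a_i^ky_i+b_i^kF_i(y)=0$ for all $i$.

If $v_i\ne0$, then $v_iy_i>0$. Hence $b_i^k>0$ and $v_iF_i(y)\le0$, with equality only if $a_i^k=0$. Likewise, if $(Mv)_i\ne0$, then $(Mv)_iF_i(y)>0$. Hence $(Mv)_iy_i\le0$, with equality only if $b_i^k=0$.

By (20), equality holds in all these cases. Thus $D_a^kv=D_b^kMv=0$, and $v$ belongs to the kernel of $D_a^k+D_b^kM$. The least norm solution $d^k$ is orthogonal to this kernel. This contradicts $d^k/\|d^k\|\to v$. □

**Theorem 4.3** *Let (1) be monotone and strictly feasible. Apply Algorithm 3.1 with $\lambda=1$, $\mu_k=0$ and the monotone Armijo rule. Then, for every $x^0$, the algorithm either stops at a solution or generates a bounded sequence with $\Psi(x^k)\to0$. In the latter case, every accumulation point solves (1).*

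**Proof.** By Lemma 4.2, the least norm solution of (8) is the least norm solution of (19). It satisfies $\nabla\Psi(x^k)^Td^k=-2\Psi(x^k)$. In particular, the algorithm can stop only at a solution. Assume that it does not stop.

We first prove boundedness, adapting a familiar argument for infeasible interior-point methods [14, Chapter 6]. Put $c^k:=-\Phi_{FB}(x^k)$. This sequence is bounded because $\Psi(x^k)$ decreases. The definition of $\phi_{FB}$ gives

$$x^k-c^k\ge0,\qquad F(x^k)-c^k\ge0,\qquad(x^k-c^k)^T(F(x^k)-c^k)=\tfrac12\|c^k\|^2.\tag{21}$$

The components of $\Phi_{FB}$ are convex. Hence (19) and the subgradient inequality yield $c^{k+1}\le(1-t_k)c^k$. For $k\ge1$ it follows that

$$c^k\le\pi_kc^0,\qquad\pi_k:=\prod_{j<k}(1-t_j)\in[0,1-t_0].$$

Let $\hat x$ be strictly feasible and put $\tilde x^k:=\pi_kx^0+(1-\pi_k)\hat x$. By (21) for $k=0$,

$$\tilde x^k-c^k\ge t_0\hat x,\qquad F(\tilde x^k)-c^k\ge t_0F(\hat x).$$

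Expanding $(x^k-\tilde x^k)^T(F(x^k)-F(\tilde x^k))\ge0$ around $c^k$ and using (21), we obtain

$$t_0F(\hat x)^T(x^k-c^k)\le\tfrac12\|c^k\|^2+(\tilde x^k-c^k)^T(F(\tilde x^k)-c^k).$$

The right-hand side is bounded. Since $F(\hat x)>0$ and $x^k-c^k\ge0$, the sequence $\{x^k\}$ is bounded. By Lemma 4.2, so is $\{d^k\}$.

The function $\phi_{FB}^2$ is positively homogeneous of degree two and smooth away from the origin. Hence $\nabla\Psi$ has a global Lipschitz constant $L_\Psi$, and (9) holds whenever

$$t\le\frac{4(1-\sigma)\Psi(x^k)}{L_\Psi\|d^k\|^2}.$$

If $\Psi(x^k)$ had a positive limit, the stepsizes would thus have a positive lower bound. This would contradict $\Psi(x^{k+1})\le(1-2\sigma t_k)\Psi(x^k)$. □

In particular, on the problem of Theorem 3.2, this method converges to $x^*=0$ from every starting point.

### 4.2 Generic Data and Slowly Decreasing Parameters

We return to $\lambda\in(0,1)$. Lemma 4.1 and a standard line search argument show that two features of the example cannot be avoided.

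**Theorem 4.4** *For every positive semidefinite $M$ there is a finite union $\mathcal H$ of hyperplanes with the following property. Let (1) be strictly feasible, and apply Algorithm 3.1 with $\lambda\in(0,1)$, bounded parameters $\mu_k\ge0$ and the monotone Armijo rule. If $q\notin\mathcal H$ or $\sum_k\mu_k=\infty$, then the algorithm either stops at a solution or generates a bounded sequence with $\Psi(x^k)\to0$.*

**Proof.** For $I,J\subseteq\{1,\dots,n\}$, consider the subspace $\{v\mid v_I=0,\ (Mv)_J=0\}$. From each of these subspaces which is nontrivial, choose one nonzero vector. Let $\mathcal H$ be the union of the hyperplanes orthogonal to the chosen vectors.

By Lemma 4.1, the kernel of $D_a+D_bM$ is one of these subspaces and is orthogonal to $q$. So, if $q\notin\mathcal H$, then $D_a+D_bM$ is nonsingular for every admissible pair.

By [8, Theorem 2.7], the iterates stay in a compact level set, and stationary points are solutions. Assume that the sequence is infinite, and let $m_k$ be the smallest eigenvalue of $H_k^TH_k+\mu_kI$. The numbers $m_k$ are bounded and satisfy $m_k\ge\mu_k$. If $q\notin\mathcal H$, they have a positive lower bound by compactness. In both cases, $\sum_km_k=\infty$.

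The gradient of $\Psi$ is Lipschitz continuous on bounded sets. For $m_k>0$ we have

$$\|d^k\|\le\frac{\|\nabla\Psi(x^k)\|}{m_k},\qquad-\nabla\Psi(x^k)^Td^k\ge\max\Big\{m_k\|d^k\|^2,\ \frac{\|\nabla\Psi(x^k)\|^2}{\|H_k\|^2+\mu_k}\Big\}.$$

The trial points with $t\le m_k$ therefore lie in a fixed bounded set, and (9) holds for all $t\le c'm_k$, with $c'>0$ independent of $k$. Hence $t_k\ge\min\{1,\beta c'm_k\}$, and

$$\Psi(x^k)-\Psi(x^{k+1})\ge c''m_k\|\nabla\Psi(x^k)\|^2$$

for some $c''>0$. Summation gives $\liminf_k\|\nabla\Psi(x^k)\|=0$. So some accumulation point is a solution, and the decreasing sequence $\{\Psi(x^k)\}$ tends to zero. □

We end this section with three remarks on the scope of the example.

- Theorem 3.2 covers the choices $\lambda=0.1$, $\beta=0.55$, $\sigma=10^{-4}$, $\mu_k=0$ and the line search used in the computations of [8].

- Although the vector $q$ of the example is exceptional, nearby problems stall for a long time. Fix $x^0\in\mathcal U$, $\sigma$ and an integer $N$, and use $\mu_k=0$ and the monotone Armijo rule. The first $N$ iterations involve finitely many tests (9), each decided by a strict inequality, and Jacobians of full rank at smooth points. These iterates thus depend continuously on $(M,q)$. In particular, the number of iterations needed to halve the gap is unbounded over the positive definite problems in any neighbourhood of the example, provided that $\Delta<\Gamma/3$.

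- The example is a statement about exact arithmetic and backtracking. Its data come from the implicit function theorem and from sufficiently small or large constants, and we report no computations. It does not cover exact line searches, and it is consistent with the numerical results in [8].

## 5 Conclusions

The global convergence theorem of Kanzow and Petra cannot be extended to the Gauss-Newton version of their method, nor to arbitrary positive Levenberg-Marquardt parameters. The obstruction already occurs, from an open set of starting points, for a convex quadratic program whose unique solution is the origin. The method without gap rows, with least norm steps and the monotone Armijo rule, solves every strictly feasible monotone linear complementarity problem. Redundant equations can therefore improve the level sets of a merit function and at the same time destroy the global convergence of the associated iteration.

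Two questions remain open. We do not know the smallest dimension in which the failure occurs. We also do not know the exact rate at which $\mu_k$ may decrease for strictly feasible monotone linear problems. With the monotone Armijo rule, every bounded nonsummable sequence is safe, whereas sufficiently fast geometric decrease is not.
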